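\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Real}{\mathbb{R}}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\title{Fixed-Time Scaled Consensus Without Derivatives of the Scales: A Relay Attracting Law and Its Exact Drift Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies fixed-time consensus of $N$ integrators with time-varying and nonlinear scales. The protocol of Sun and Li cancels each scale by means of its exact partial derivatives. We give a memoryless relay protocol in which an agent uses only its own state, the sign of the slope of its scale, and the sign of its local error. The scales are continuously differentiable with nonzero slopes, and their level curves may move at up to a fraction $\theta$ of the base speed of the relay. For $\theta<1/(2N-3)$ and arbitrarily switching strongly connected digraphs, fixed-time scaled consensus is achieved if and only if the ranges of the scales have a common point. The settling-time bound involves neither the graphs nor the slopes. On every connected undirected graph, the threshold $1/(2N-3)$ is exact for this protocol, and the bound is within a factor of three of the worst case. For time-independent ranges and connected undirected graphs, we also show that the earlier protocol works for all initial states exactly when the ranges coincide, and we extend it, keeping continuity, to ranges with a common point.
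\end{abstract}

\begin{IEEEkeywords}
Scaled consensus, fixed-time convergence, relay control, switching digraphs, multiagent systems.
\end{IEEEkeywords}

\section{Introduction}
\label{intro}
Agreement through local interaction underlies rendezvous, formation keeping and flocking. Linear protocols reach it asymptotically, at a rate set by the graph Laplacian \cite{olfati04,ren05}. Exact agreement in finite time is obtained with signum feedback \cite{cortes06,chen11} or fractional powers \cite{wang10}, also under directed switching and unknown dynamics \cite{cao14}. Filippov solutions of sign-preserving protocols were analyzed in \cite{wei17}.

Fixed-time stability \cite{polyakov12} asks in addition for a settling time that is bounded over all initial states. It was brought to consensus in \cite{parsegov13,zuo14}, and to nonlinear state measurements on detail-balanced graphs in \cite{zhang15}. Switching networks were treated in \cite{gomez18,aldana19}, the latter with disturbances. The usual estimates depend on spectral data of the network. The adaptive protocols of \cite{zuo23} avoid such data on undirected graphs, and reach a residual set in fixed time.

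In scaled consensus \cite{roy15}, the agents agree on weighted copies of their states. Recent designs use time-varying gains to obtain practical or leader-following scaled consensus in prescribed time \cite{zhu25,qian26}. The work closest to ours is that of Sun and Li \cite{sun20}, where agent $i$ has a general scale $g_i(x_i,t)$. Their main theorem asserts fixed-time agreement of the values $g_i$ under a three-term generic attracting law (GAL), on connected undirected graphs, with an extension to detail-balanced digraphs.

Two restrictions of that theorem concern the scales themselves. First, the protocol divides by $\partial_xg_i$ and subtracts $\partial_tg_i$, so it needs an exact model of each scale. Second, a scale need not be onto, and the protocol may drive $g_i$ to the end of its range, in which case $x_i$ escapes in finite time. Ranges play a role similar to the prescribed intervals of \cite{fontan20}, but an agent without a model does not know its own range. We know of no earlier fixed-time result for unmodeled drifting scales with unequal ranges and with no bounds on their slopes.

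The contributions of this paper are the following.

i. A relay protocol achieves fixed-time scaled consensus without derivatives of the scales. It needs the sign of each slope, a drift level $\theta<1/(2N-3)$ in the sense of \eqref{drift}, strong connectivity at almost every time, and a common point of the ranges. Its settling-time bound is independent of the graphs (Theorem \ref{thm.main}).

ii. On every connected undirected graph, the threshold $1/(2N-3)$ is exact for this protocol, and the bound is sharp within a factor of three (Theorem \ref{thm.sharp}). On these graphs, no control with the same speed limits that never opposes the local error tolerates $\theta=1/(N-1)$ (Corollary \ref{cor.any}).

iii. For time-independent ranges, we determine when the theorem of \cite{sun20} holds, and extend it with a continuous protocol to all ranges having a common point (Theorem \ref{thm.cont}).

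That the largest and smallest agents move at full speed under signum feedback goes back to Cort\'es \cite{cortes06}. With unknown slopes, this gives no rate of decrease for the largest scaled value. Our analysis therefore follows this value in the state coordinate of each agent, and counts how long that agent can hold it.

Section \ref{problem} formulates the problem, and Section \ref{al} introduces the attracting law. Section \ref{main} contains the consensus theorems. Section \ref{disc} discusses their assumptions, Section \ref{examples} evaluates the bounds on two examples, and Section \ref{concl} concludes.

\section{Problem Formulation}
\label{problem}
Consider $N\ge2$ agents
\begin{equation}\label{agents}
\dot x_i=u_i,\qquad x_i\in\Real,\quad i=1,\dots,N.
\end{equation}
The weights $a_{ij}(t)\ge0$ of the interaction graph are measurable, $a_{ii}=0$, and $a_{ij}>0$ means that agent $i$ receives from agent $j$. No dwell time and no uniform bounds on the weights are assumed. For a fixed graph, $a_{\min}$ is the least positive weight, $d_{\max}=\max_i\sum_ja_{ij}$, and $L_A$ is the Laplacian.

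A \emph{scale} is a $C^1$ function $g_i:\Real\times[0,\infty)\to\Real$ with $\partial_xg_i\ne0$ everywhere. The sign $\sigma_i$ of $\partial_xg_i$ is then constant, and the \emph{range} $g_i(\Real,t)$ is an open interval. Write
\[
y_i=g_i(x_i,t),\qquad e_i=\sum_{j=1}^Na_{ij}(t)(y_j-y_i),
\]
and $M=\max_iy_i$, $m=\min_iy_i$. A protocol achieves \emph{fixed-time scaled consensus} within time $T$ if, from every initial state, every maximal solution is defined on $[0,\infty)$ and has $M(t)=m(t)$ for all $t\ge T$.

Fix $\rho,\kappa_1,\kappa_2>0$ and $0<\gamma_1<1<\gamma_2$. The protocol of \cite{sun20} is
\begin{equation}\label{old}
u_i=\frac{\phi(e_i)-\partial_tg_i}{\partial_xg_i},
\end{equation}
where $\phi(r)=\rho r+(\kappa_1|r|^{\gamma_1}+\kappa_2|r|^{\gamma_2})\sgn r$.

We replace the knowledge of these derivatives by one inequality. The scales have \emph{drift level} $\theta\ge0$ if
\begin{equation}\label{drift}
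|\partial_tg_i(x,t)|\le\theta\,(\kappa_1+\rho|x|)\,|\partial_xg_i(x,t)|
\end{equation}
for all $i,x,t$. This bounds the speed of the level curves of $g_i$, and allows the slopes to be arbitrarily small or large. Every time-invariant scale has drift level zero.

Finally, let
\[
Z(x)=\int_0^x\frac{dr}{\kappa_1+\rho|r|},
\]
an odd $C^1$ diffeomorphism of $\Real$, and define
\begin{equation}\label{R}
R=\inf\Big\{\sum_i|Z(\xi_i)|:\ g_1(\xi_1,0)=\dots=g_N(\xi_N,0)\Big\}.
\end{equation}
Thus $R<\infty$ exactly when the ranges have a common point at $t=0$. If all scales vanish at $x=0$, then $R=0$.

\section{A Relay Attracting Law}
\label{al}
For a direction $s\in\{-1,1\}$, consider
\begin{equation}\label{relay}
\dot x=U(x,s):=s\big(\kappa_1+\rho|x|+\kappa_2[-sx]_+^{\gamma_2}\big),
\end{equation}
where $[r]_+=\max\{r,0\}$. When $s$ points to the origin, this is the GAL with $\gamma_1=0$. When $s$ points outward, only the base speed $\kappa_1+\rho|x|$ remains, which prevents finite escape. The time needed to reach the origin from infinity is
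\begin{align}
T_0&=\int_0^\infty\frac{dx}{\kappa_1+\rho x+\kappa_2x^{\gamma_2}}\nonumber\\
&\le\frac1\rho\ln\Big(1+\frac\rho{\kappa_1}\Big)+\frac1{\rho(\gamma_2-1)}\ln\Big(1+\frac\rho{\kappa_2}\Big).\label{T0}
\end{align}
The estimate follows by splitting the integral at $x=1$, as in the two-phase analysis of \cite{sun20}.

In the coordinate $z=Z(x)$, the law reads $\dot z=s\,\psi(-sz)$, where
\[
\psi(Z(x))=1+\frac{\kappa_2[x]_+^{\gamma_2}}{\kappa_1+\rho|x|}.
\]
We use only that $\psi$ is a \emph{speed profile}: it is continuous and nondecreasing, it equals $1$ on $(-\infty,0]$, and $T_0=\int_0^\infty dz/\psi(z)$ is finite. The function $\Psi(z)=\int_0^zdr/\psi(r)$ is increasing, is less than $T_0$, and equals $z$ for $z\le0$.

In a network, the law acts on a given quantity only part of the time. The next lemma allows arbitrary interruptions. We write $|E|$ for Lebesgue measure.

\begin{lemma}\label{lem.al}
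Let $0\le t_0\le t$, let $w$ be absolutely continuous on $[t_0,t]$, and let $E\subset[t_0,t]$ have measure $\tau\ge T_0$. Suppose that $\dot w\le-\psi(w)$ a.e.\ on $E$ and $\dot w\le\theta$ a.e.\ elsewhere. Then
\[
w(t)\le T_0+\theta t-(1+\theta)\tau.
\]
\end{lemma}
{\bf Proof.} Put $\tilde w(s)=w(s)-\theta\,|[t_0,s]\setminus E|$. Since $\tilde w\le w$ and $\psi$ is nondecreasing, the derivative of $\tilde w$ is at most $-\psi(\tilde w)$ a.e.\ on $E$, and at most $0$ a.e.\ elsewhere. Hence
\[
\Psi(\tilde w(t))\le\Psi(\tilde w(t_0))-\tau<T_0-\tau\le0.
\]
It follows that $\tilde w(t)\le T_0-\tau$, and so $w(t)\le T_0-\tau+\theta(t-\tau)$.
\QED

\section{Fixed-Time Scaled Consensus}
\label{main}

\subsection{Unmodeled scales on directed graphs}
The proposed protocol is
\begin{equation}\label{new}
u_i=U\big(x_i,\sgn(\sigma_ie_i)\big).
\end{equation}
A solution is a locally absolutely continuous function that satisfies \eqref{agents} and \eqref{new} a.e., where $u_i$ may take any value in $[U(x_i,-1),U(x_i,1)]$ when $e_i=0$. This includes all Filippov solutions.

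Set $z_i=Z(\sigma_ix_i)$ and $h_i(z,t)=g_i(\sigma_iZ^{-1}(z),t)$. Then $y_i=h_i(z_i,t)$, and the conditions on the scales become
\begin{equation}\label{hdrift}
\partial_zh_i>0,\qquad|\partial_th_i|\le\theta\,\partial_zh_i.
\end{equation}
The closed loop is
\begin{equation}\label{zdyn}
\dot z_i\in\begin{cases}
\{-\psi(z_i)\},&e_i<0,\\
[-\psi(z_i),\psi(-z_i)],&e_i=0,\\
\{\psi(-z_i)\},&e_i>0.
\end{cases}
\end{equation}
The right-hand side has nonempty compact convex values, and is locally bounded, measurable in $t$ and upper semicontinuous in $z$. Such an inclusion has a local solution from every initial state, which continues as long as it stays bounded \cite{filippov88}. Since $\frac{d}{dt}|z_i|\le1$, all maximal solutions are defined on $[0,\infty)$.

Two facts are used repeatedly. First, replacing $z_i$ by $-z_i$ and $h_i(z,t)$ by $-h_i(-z,t)$ preserves \eqref{hdrift} and \eqref{zdyn}, and exchanges the roles of $M$ and $m$. We call this the reflection. Second, two absolutely continuous functions have equal derivatives a.e.\ on the set where they coincide.

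\begin{lemma}\label{lem.count}
Let $\theta\le1$ and let the graph be strongly connected for a.e.\ $t$. Along every solution, $M-m$ is nonincreasing, and as long as $M>m$, the functions $M$ and $-m$ are nonincreasing. Fix $t$ with $M(t)>m(t)$, and set
\begin{align*}
E_i^+&=\{s\in[0,t]:y_i(s)=M(s),\ e_i(s)<0\},\\
E_i^-&=\{s\in[0,t]:y_i(s)=m(s),\ e_i(s)>0\},\\
\tau_i^\pm&=|E_i^\pm|,\qquad p_i^\pm=T_0+\theta t-(1+\theta)\tau_i^\pm.
\end{align*}
Then $\sum_i\tau_i^+\ge t$, $\sum_i\tau_i^-\ge t$, and
\begin{align}
\tau_i^+\ge T_0\ &\Longrightarrow\ M(t)\le h_i(p_i^+,t),\label{up}\\
\tau_i^-\ge T_0\ &\Longrightarrow\ m(t)\ge h_i(-p_i^-,t).\label{down}
\end{align}
\end{lemma}
{\bf Proof.} Suppose that $M>m$ and that the graph is strongly connected. Some agent $i$ with $y_i=M$ then receives from an agent with a smaller value, so $e_i<0$. At almost every such time,
\[
\dot M=\dot y_i=-\psi(z_i)\,\partial_zh_i+\partial_th_i\le(\theta-1)\,\partial_zh_i\le0.
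\]
By reflection, $\dot m\ge0$. On the set where $M=m$, the derivative of $M-m$ vanishes a.e. This proves the monotonicity claims. In particular $M>m$ on $[0,t]$, so the sets $E_i^+$ cover $[0,t]$ up to a null set, and so do the sets $E_i^-$.

To prove \eqref{up}, let $t_0$ be the first time at which $y_i=M$. By \eqref{hdrift}, $h_i$ is nondecreasing along lines of velocity $\theta$. Hence, for $s\in[t_0,t]$,
\begin{align*}
h_i(z_i(s),s)&\le M(s)\le M(t_0)\\
&\le h_i\big(z_i(t_0)+\theta(s-t_0),s\big).
\end{align*}
There is thus a unique $w(s)$ with $h_i(w(s),s)=M(s)$. As $M$ is locally Lipschitz, the implicit function theorem shows that $w$ is Lipschitz on $[t_0,t]$, with
\[
\dot w=(\dot M-\partial_th_i)/\partial_zh_i\le\theta\quad\text{a.e.}
\]
On $E_i^+$ we have $w=z_i$, so $\dot w=-\psi(w)$ a.e.\ there. Lemma \ref{lem.al} gives $w(t)\le p_i^+$, which is \eqref{up}. Reflection gives \eqref{down}.
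\QED

\begin{theorem}\label{thm.main}
Let the graph be strongly connected for a.e.\ $t$, and let the scales have drift level $\theta<1/(2N-3)$. If $R<\infty$, then protocol \eqref{new} achieves fixed-time scaled consensus within time
\begin{equation}\label{bound}
\overline T=\frac{(N+\theta)\,T_0+R}{1-(2N-3)\theta}.
\end{equation}
Until consensus is reached, all $y_i$ stay in $[m(0),M(0)]$. If $R=\infty$, no input produces scaled consensus at any time.
\end{theorem}
{\bf Proof.} By \eqref{hdrift},
\begin{equation}\label{cone}
h_i(z-\theta|t-s|,t)\le h_i(z,s)\le h_i(z+\theta|t-s|,t).
\end{equation}
The ranges are therefore independent of time, which settles the case $R=\infty$.

Now let $h_i(r_i,0)=c$ for all $i$, and put $R'=\sum_i|r_i|$ and $\mu=1-(2N-3)\theta$. In view of Lemma \ref{lem.count} and the definition of $R$, it suffices to prove that $M(t)>m(t)$ implies
\begin{equation}\label{goal}
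\mu t\le(N+\theta)T_0+R'.
\end{equation}
Either $M(t)\ge c$ or $m(t)\le c$. By reflection, assume the former. We claim that, for every $i$,
\begin{equation}\label{single}
(1+\theta)\tau_i^+\le T_0+2\theta t+|r_i|.
\end{equation}
If $\tau_i^+<T_0$, this follows from $\tau_i^+\le t$. Otherwise \eqref{cone} and \eqref{up} give
\[
h_i(r_i-\theta t,t)\le c\le M(t)\le h_i(p_i^+,t).
\]
Hence $p_i^+\ge r_i-\theta t$, which implies \eqref{single}.

\emph{Case 1: $\tau_j^+<T_0$ for some $j$.} Then $\sum_{i\ne j}\tau_i^+\ge t-T_0$. Summing \eqref{single} over $i\ne j$ yields
\[
(1+\theta)(t-T_0)\le(N-1)(T_0+2\theta t)+R',
\]
which is \eqref{goal}.

\emph{Case 2: $\tau_i^+\ge T_0$ for all $i$.} Then $t\ge T_0$. We claim that, for every $i$,
\begin{equation}\label{double}
(1+\theta)(\tau_i^++\tau_i^-)\le(2+\theta)T_0+2\theta t+|r_i|.
\end{equation}
If $\tau_i^-<T_0$, this follows from \eqref{single}. Otherwise \eqref{up} and \eqref{down} give $p_i^++p_i^-\ge0$, so the left side is at most $2T_0+2\theta t$. Summing \eqref{double} over $i$ and dividing by two, we obtain
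\[
\big(1-(N-1)\theta\big)t\le(N+N\theta/2)T_0+R'/2.
\]
Subtracting $(N-2)\theta t\ge(N-2)\theta T_0$ gives
\[
\mu t\le\big(N+(2-N/2)\theta\big)T_0+R'/2.
\]
Since $N\ge2$, \eqref{goal} follows.
\QED

Suppose that $|\partial_tg_i/\partial_xg_i|\le D_0+D_1|x|$. The drift condition of Theorem \ref{thm.main} is then met by choosing
\[
\kappa_1>(2N-3)D_0,\qquad\rho>(2N-3)D_1.
\]
For time-invariant scales any positive gains will do, and $\overline T=NT_0+R$. If the agents have the exact models assumed in \cite{sun20}, the drift can be removed.

\begin{corollary}\label{cor.known}
Let the graph be strongly connected for a.e.\ $t$, let each agent know its scale, and let the ranges be independent of time, with $R<\infty$. Then a relay protocol achieves fixed-time scaled consensus within time $NT_0+R$. If the ranges coincide, a relay protocol achieves it within time $T_0$, for every $N$.
\end{corollary}
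{\bf Proof.} Define $\hat x_i$ by $g_i(\hat x_i,0)=g_i(x_i,t)$. This is a time-dependent $C^1$ diffeomorphism of $\Real$, so $u_i$ can be chosen to make $\hat x_i$ obey \eqref{new}. Theorem \ref{thm.main} then applies with $\theta=0$.

If all ranges equal $I$, fix one increasing diffeomorphism $g:\Real\to I$ and use $\hat x_i=g^{-1}(y_i)$ instead. The variables $z_i=Z(\hat x_i)$ are now ordered like the $y_i$. As in Lemma \ref{lem.count}, $w=\max_iz_i$ satisfies $\dot w=-\psi(w)$ a.e.\ before consensus. If $M(T_0)>m(T_0)$, then $\Psi(w(T_0))=\Psi(w(0))-T_0<0$. Thus $\max_iz_i(T_0)<0$, and by reflection $\min_iz_i(T_0)>0$, a contradiction.
\QED

\subsection{The exact threshold on undirected graphs}
Call a fixed strongly connected graph \emph{prunable} if deleting a suitable vertex leaves a strongly connected graph, a single vertex being counted as such. Connected undirected graphs are prunable, since a leaf of a spanning tree can be deleted. So are strongly connected detail-balanced digraphs, because their edges come in opposite pairs.

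In the construction below, one agent stays below all the others. These take turns descending, and each is stopped by a nearly flat part of its scale that has widened during its wait.

\begin{lemma}\label{lem.slow}
Let the graph be prunable, let $\psi$ be any speed profile, and let $R_0>0$, $\theta\ge0$ and $\mu=1-(2N-3)\theta\ge0$. If $\mu=0$, put $T=\infty$. If $\mu>0$, let $T$ be any number less than
\begin{equation}\label{lower}
\underline T=\frac{(N-1)\big(1-(N-2)\theta\big)T_0+R_0}{\mu}.
\end{equation}
There are $C^1$ functions $h_i$ satisfying \eqref{hdrift}, points $r_i$ with $h_1(r_1,0)=\dots=h_N(r_N,0)$ and $\sum_i|r_i|\le R_0$, and an initial state with the following property. Every locally absolutely continuous trajectory from this state that satisfies, a.e.,
\begin{equation}\label{P}
\dot z_i\ge-\psi(z_i),\qquad\dot z_i\ge\theta\ \text{ whenever }e_i>0,
\end{equation}
has $M(t)>m(t)$ for all $t<T$.
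\end{lemma}
{\bf Proof.} Let $N$ be the vertex that can be deleted, and put $n=N-1$. Note that $n\theta\le1$ and $1-(n-1)\theta=\mu+n\theta$. Choose $0<\Delta\le S<T_0$ with $5\Delta\le R_0/n$, and let $z^*=\Psi^{-1}(S)>0$.

\emph{Step 1: Stages.} Put $t_k'=nS+(k-n)\Delta$. Let $t_k=kS$ for $0\le k\le n$, and $t_k=t_k'$ for $k\ge n$. Stage $k\ge1$ is the interval $[t_{k-1},t_k]$. Write $k=j+ln$ with $1\le j\le n$ and $l\ge0$, and call $i_k=j$ the active agent of the stage.

If $\mu=0$, all $l\ge0$ are used, and the stages cover $[0,\infty)$. If $\mu>0$, we use $0\le l\le\bar l$, where
\[
\bar l=\big\lfloor(R_0/n+\theta nS-5\Delta)/(\mu\Delta)\big\rfloor.
\]
The last stage then ends at $nS+n\bar l\Delta$, which tends to $\underline T$ as $\Delta\to0$ and $S\to T_0$. In both cases we may assume that the stages cover $[0,T)$.

\emph{Step 2: Curves.} Define the $C^1$ functions
\begin{align*}
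\nu(s)&=\begin{cases}-s-\Delta,&s\le-\Delta,\\ s+s^2/\Delta,&-\Delta\le s\le0,\\ s,&s\ge0,\end{cases}\\
C(s)&=\begin{cases}s,&s\le-\Delta,\\ -\Delta\exp(-1-s/\Delta),&s\ge-\Delta.\end{cases}
\end{align*}
They satisfy $|\nu'|\le1$, $0<C'\le1$, $C<0$ and $C(s)\le s$. For each stage $k=j+ln$, let
\begin{align*}
q_k&=-2\Delta-l(\mu+n\theta)\Delta,\\
\beta_k(t)&=C\big(q_k+\theta\nu(t-t_k')\big),
\end{align*}
and put $\beta_k\equiv z^*+\Delta$ for $1-n\le k\le0$.

All these curves satisfy $|\dot\beta_k|\le\theta$. Moreover, $\beta_{k-n}\ge\beta_k$. For $k\le n$ this follows from $C<0$. For $k>n$ it follows from
\[
q_{k-n}-q_k\ge n\theta\Delta=\theta(t'_k-t'_{k-n}).
\]
On the nonempty interval $0\le t\le t'_k-\Delta$ we have $\beta_k(t)=C(b_k-\theta t)$, where
\begin{equation}\label{bk}
b_k=\theta nS-l\mu\Delta-2\Delta-\theta(n+1-j)\Delta.
\end{equation}
If $\mu=0$, then $b_k$ does not depend on $l$. Hence, in both cases, only finitely many differences $\beta_{k-n}-\beta_k$ are nonzero on any bounded time interval.

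\emph{Step 3: Scales.} For $i,j\le n$, let $d(j,i)\le n-1$ be the length of a shortest path that carries information from $i$ to $j$ and avoids vertex $N$. Put $\eta=a_{\min}/(3d_{\max})$ and
\[
v_{j,0}=1,\qquad v_{j,k}=\eta^{\,nk+d(j,i_k)}\quad(k\ge1).
\]
These levels decrease strictly in $k$. Let $J_k(y)$ be smooth and nonincreasing, equal to $1$ for $y\le v_{i_k,k}$ and to $0$ for $y\ge v_{i_k,k-1}$. For $j\le n$, define
\[
\zeta_j(y,t)=z^*+\Delta\,y-\sum_{k:\,i_k=j}\big(\beta_{k-n}(t)-\beta_k(t)\big)J_k(y).
\]
The sum is finite on bounded time intervals, so $\zeta_j$ is $C^1$, and $\partial_y\zeta_j\ge\Delta$. Also $1\ge J_j\ge J_{j+n}\ge\dots\ge0$. On such an interval, $\zeta_j-(y-1)\Delta$ is therefore a convex combination of the $\beta_k$ with coefficients depending only on $y$. This gives $|\partial_t\zeta_j|\le\theta$.

Let $h_j(\cdot,t)$ be the inverse of $\zeta_j(\cdot,t)$. It is $C^1$ and satisfies \eqref{hdrift}. By telescoping,
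\begin{equation}\label{level}
\zeta_j(v_{j,k},t)=(v_{j,k}-1)\Delta+\beta_{k'}(t),
\end{equation}
where $k'$ is the largest integer with $k'\le k$ and $k'\equiv j\pmod n$.

For the last agent take $h_N(z)=-\epsilon/(1+\exp(\lambda z))$, with $0<\epsilon<1$ and $\lambda>0$ such that
\begin{equation}\label{anchor}
|h_N(\theta t_{k-1})|\le\eta^{n(k+1)}\quad\text{for every stage }k.
\end{equation}
If $\theta=0$, there are finitely many stages and a small $\epsilon$ suffices. If $\theta>0$, take $\epsilon=\eta^{2n}$ and $\exp(-\lambda\theta\Delta)=\eta^n$, and use $t_{k-1}\ge(k-1)\Delta$.

Let $c=h_N(0)\in(-1,0)$, $r_N=0$ and $r_j=\zeta_j(c,0)$. Then $r_j=(c-1)\Delta+C(b_{j+\bar ln})$, where we read $\bar l=0$ if $\mu=0$. By \eqref{bk},
\[
|r_j|\le5\Delta+[\bar l\mu\Delta-\theta nS]_+\le R_0/n.
\]

\emph{Step 4: Trajectories.} Start from $z_N=0$ and $y_1=\dots=y_n=1$. Let $t^*\le\infty$ be the first time at which one of $y_1,\dots,y_n$ vanishes, and consider only times $t\le t^*$. Before $t^*$ we have $e_N>0$, so $z_N(t)\ge\theta t$. By \eqref{anchor}, $|y_N|\le v_{j,k}$ during stage $k$, for all $j\le n$. We prove by induction on $k$ that
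\begin{equation}\label{inv}
y_j\ge v_{j,k}\quad\text{during stage }k,\qquad j\le n.
\end{equation}
The initial state or the previous stage gives $y_j(t_{k-1})\ge v_{j,k-1}$.

Consider first the active agent $i=i_k$, and put $\omega=(v_{i,k}-1)\Delta\in(-\Delta,0)$. By \eqref{level}, we know that $z_i(t_{k-1})\ge\omega+\beta_{k-n}(t_{k-1})$, and we must show that $z_i\ge\omega+\beta_k$ during the stage. By \eqref{P}, $\Psi(z_i)$ decreases at rate at most one.

If $k\le n$, then $z_i(t_{k-1})\ge z^*$ and the stage has length $S$. Hence $z_i\ge0>\omega+\beta_k$.

If $k>n$, then $t_{k-1}-t'_{k-n}=(n-1)\Delta$, so that
\[
\beta_{k-n}(t_{k-1})=C(q_k+\Delta)=q_k+\Delta<0.
\]
As $\Psi$ is the identity on $(-\infty,0]$, we get
\[
z_i(t)\ge\omega+q_k+(t_k-t)\ge\omega+\beta_k(t).
\]
The last step uses $C(s)\le s$ and $\theta\nu(s)\le|s|$.

For the other agents $j\le n$ we use induction on $d(j,i)$. Agent $j$ receives from some $j'\le n$ with $d(j',i)=d(j,i)-1$, for which $y_{j'}\ge v_{j,k}/\eta$. All agents have values at least $-v_{j,k}$. Whenever $y_j\le v_{j,k}$, it follows that
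\[
e_j\ge(a_{\min}/\eta-2d_{\max})\,v_{j,k}>0.
\]
At almost all such times $\dot y_j\ge(\dot z_j-\theta)\,\partial_zh_j\ge0$. So $y_j$ cannot fall below $v_{j,k}$, and \eqref{inv} is proved.

By \eqref{inv}, $t^*$ lies in no stage. Thus $y_1>0>y_N$ on $[0,T)$.
\QED

Let $T^*(\theta,R_0)$ be the supremum of the settling times under \eqref{new} on a given graph, over all scales with drift level $\theta$ and $R\le R_0$, and over all solutions.

\begin{theorem}\label{thm.sharp}
Let the graph be prunable, for instance connected and undirected, and let $R_0>0$.

i. If $\theta<1/(2N-3)$, then
\[
\underline T\le T^*(\theta,R_0)\le\overline T\le3\,\underline T,
\]
where $\overline T$ is \eqref{bound} with $R=R_0$.

ii. If $\theta\ge1/(2N-3)$, there are scales with drift level $\theta$ and $R\le R_0$, and an initial state, from which no solution under \eqref{new} ever reaches scaled consensus.
\end{theorem}
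{\bf Proof.} For $\theta\le1$, solutions of \eqref{zdyn} satisfy \eqref{P}. Lemma \ref{lem.slow}, with $g_i(x,t)=h_i(Z(x),t)$, gives the lower bound in i. It also gives ii, since a scale with drift level $1/(2N-3)$ has every larger drift level. The upper bound is Theorem \ref{thm.main}. Finally,
\[
\frac{N+\theta}{(N-1)(1-(N-2)\theta)}
\]
increases with $\theta$, and equals $(2N-1)/(N-1)\le3$ at $\theta=1/(2N-3)$. Hence $\overline T\le3\underline T$.
\QED

For $\theta=0$ the bounds read
\[
(N-1)T_0+R_0\le T^*\le NT_0+R_0.
\]
A tolerance of order $1/N$ is not peculiar to the relay, as the next result shows.

\begin{corollary}\label{cor.any}
On every prunable graph there are scales with drift level $1/(N-1)$ and $R<\infty$, and an initial state, from which no measurable input satisfying
\[
\sigma_ie_iu_i\ge0,\qquad U(x_i,-1)\le u_i\le U(x_i,1)
\]
for all $i$ reaches scaled consensus in finite time. The input may be centralized and may depend on the scales.
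\end{corollary}
{\bf Proof.} Let $\theta=1/(N-1)$, $\alpha=1-\theta/2$ and $\hat z_i=(z_i+\theta t/2)/\alpha$. Put
\[
\hat\theta=\frac{\theta}{2\alpha}=\frac1{2N-3},\qquad
\hat\psi(z)=\frac{\psi(\alpha z)-\theta/2}{\alpha}.
\]
Then $\hat\psi$ is a speed profile. The inputs considered give $\dot z_i\ge-\psi(z_i)$, and $\dot z_i\ge0$ when $e_i>0$. Since $z_i\le\alpha\hat z_i$, the variables $\hat z_i$ satisfy \eqref{P} with $\hat\psi$ and $\hat\theta$. Take the functions $\hat h_i$ of Lemma \ref{lem.slow} for these data, and set $h_i(z,t)=\hat h_i((z+\theta t/2)/\alpha,t)$. Their drift level is $\alpha\hat\theta+\theta/2=\theta$, and the lemma gives $M>m$ for all time.
\QED

\subsection{Known scales and a continuous protocol}
We return to \eqref{old}. Suppose that the ranges $I_i=(\underline y_i,\overline y_i)$ do not depend on time. Let $\phi_0(r)=\rho r+\kappa_2r^{\gamma_2}$, with $\phi_0(\infty)=\infty$, and consider
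\begin{equation}\label{clip}
u_i=(F_i-\partial_tg_i)/\partial_xg_i,
\end{equation}
where $F_i$ is the point of $[-\phi_0(y_i-\underline y_i),\,\phi_0(\overline y_i-y_i)]$ nearest to $\phi(e_i)$. This protocol is continuous, and it coincides with \eqref{old} when all ranges are $\Real$.

\begin{theorem}\label{thm.cont}
Let the graph be fixed, undirected and connected, and let the ranges be independent of time.

i. Protocol \eqref{clip} achieves fixed-time scaled consensus if and only if $\bigcap_iI_i\ne\emptyset$.

ii. Protocol \eqref{old} achieves it if and only if $I_1=\dots=I_N$.
\end{theorem}
{\bf Proof.} i. Necessity is clear. For sufficiency, let $(c-\delta,c+\delta)\subset\bigcap_iI_i$ with $\delta>0$. The closed loop is $\dot y_i=F_i$, and $F_i$ has the sign of $e_i$. So the $y_i$ remain in $[m(0),M(0)]$. Since $\int_0^1dr/\phi_0(r)=\infty$, no $y_i$ reaches an endpoint of $I_i$ in finite time. Hence $x$ exists for all $t\ge0$.

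Let $\Lambda^2=y^TL_Ay$, as in \cite{sun20} up to a constant factor. Let $\lambda_2$ and $\lambda_N$ be the least positive and the largest eigenvalue of $L_A$. Then
\[
M-m\le\sqrt{2/\lambda_2}\,\Lambda,\qquad|e_i|\le\sqrt{\lambda_N}\,\Lambda.
\]
Suppose that $\Lambda>0$, and let $c'$ be the point of $[m,M]$ nearest to $c$. Since $\sum_i(c'-y_i)e_i=\Lambda^2$, some $i$ has $(c'-y_i)e_i\ge\Lambda^2/N$. For this agent,
\[
|e_i|\ge c_1\Lambda,\qquad|c'-y_i|\ge c_2\Lambda,
\]
where $c_1=\sqrt{\lambda_2/2}/N$ and $c_2=1/(N\sqrt{\lambda_N})$. It moves toward $c'$, which lies between $y_i$ and $c$. The endpoint ahead of it is therefore at distance at least $\delta+c_2\Lambda$. From $\Lambda\dot\Lambda=-\sum_je_jF_j\le-|e_i||F_i|$ we obtain
\[
\dot\Lambda\le-c_1\min\{\phi(c_1\Lambda),\,\phi_0(\delta+c_2\Lambda)\}.
\]
The settling time is thus at most
\[
\frac1{c_1^2}\int_0^\infty\frac{dr}{\phi(r)}+\frac1{c_1c_2}\int_\delta^\infty\frac{dr}{\phi_0(r)}<\infty.
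\]

ii. Now $\dot y_i=\phi(e_i)$. By part i with all ranges $\Real$, this system settles in fixed time and stays in $[m(0),M(0)]^N$. If the ranges coincide, they contain $[m(0),M(0)]$, so $x$ exists for all time.

Otherwise assume, by reflection, that the upper endpoints are not all equal, and let $\overline y<\infty$ be the least one. Some agent $i$ with $\overline y_i=\overline y$ has a neighbor with a larger upper endpoint. Put $y_j^*=\overline y$ if $\overline y_j=\overline y$, and choose $y_j^*\in I_j\cap(\overline y,\infty)$ for the other agents. Then $e_i>0$ at $y^*$. In a neighborhood of $y^*$ the vector field is bounded, and its $i$th component exceeds a positive constant. A solution that starts in $\prod_jI_j$ close enough to $y^*$ therefore leaves $\prod_jI_j$ in finite time, and $x$ cannot be continued.
\QED

The theorem carries over to strongly connected detail-balanced digraphs by symmetrizing the weights, as in \cite{sun20}. Part ii shows that Theorem 1 of \cite{sun20} needs an assumption on the ranges. For example, it fails for the nowhere vanishing scales $g_1=2+\tanh x$ and $g_2=3+\tanh x$. The scales simulated in that paper are all onto $\Real$ and are not affected.

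\section{Discussions}
\label{disc}
Drift shared by all agents does not count toward the threshold. Suppose that $g_i=H(\bar g_i,t)$, where $H(\cdot,t)$ is strictly increasing and the scales $\bar g_i$ have drift level $\theta$. The proofs of Lemma \ref{lem.count} and Theorem \ref{thm.main} use only that $e_i<0$ for some agent at the maximum, and $e_i>0$ for some agent at the minimum. These agents are the same for $g_i$ and $\bar g_i$. The proofs therefore apply to the values $\bar g_i$, and \eqref{bound} holds however fast $H$ varies.

The discontinuity of \eqref{new} cannot be avoided by a memoryless protocol that ignores the scales and rests when $e_i=0$. Indeed, on a fixed connected graph let $u_i=f_i(x_i,e_i,t)$, with $f_i$ continuous and $f_i(x,0,t)=0$. For each integer $l\ge1$ choose $\epsilon_l>0$ such that $|f_i|<1/(4l)$ on $[2l,2l+1]\times[-\epsilon_l,\epsilon_l]\times[0,l]$. Give all agents one increasing time-invariant scale $g$ with $d_{\max}(g(2l+1)-g(2l))\le\epsilon_l$ for all $l$. Start one agent at $2l+\frac14$ and the others at $2l+\frac34$. Each moves by less than $\frac14$ up to time $l$, so the settling time is unbounded.

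Strong connectivity cannot be weakened to a spanning tree. A fixed graph that is not strongly connected has a nonempty proper set of agents that receive nothing from outside. Give them the scale $x$. Give the others either all the scale $\tanh x+1$ or all the scale $\tanh x-1$. Both families have $R<\infty$. Under a protocol using local information, the first group moves in the same way in both cases. Its values cannot lie in both $(0,2)$ and $(-2,0)$, so consensus fails in one of them.

Some limitations remain. As in \cite{sun20}, the objective does not require the common value to be constant, and signum protocols admit solutions that slide along the consensus set \cite{wei17}. For $\theta>0$, tuning the gains requires an upper bound on $N$. We have not determined the exact threshold on digraphs that are not prunable, such as directed cycles of length at least three.

\section{Numerical Examples}
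\label{examples}
The figures below are evaluations of the proved bounds, not simulation results. In both examples $\rho=2$ and $\kappa_1=\kappa_2=1$.

\textbf{Example 1:} Take $\gamma_2=5/3$ and the six-agent settings C3 and C4 of \cite{sun20}, in which
\[
g_i(x,t)=s_i(t)\Big(x+\frac{x}{1+0.1x^2}\Big).
\]
The factors $s_i$ are either $\pm(1+0.5\sin2\pi t)$ or nonzero constants. After the common positive factor is removed as in Section \ref{disc}, we have $\theta=0$ and $R=0$. By \eqref{T0}, $T_0\le\frac54\ln3<1.38$.

With exact models, Corollary \ref{cor.known} gives consensus within time $1.38$ on every switching strongly connected digraph. The bound reported in \cite{sun20} for the continuous protocol on one detail-balanced graph is $2.09$. With only the signs of the $s_i$ known, \eqref{new} settles within $6T_0<8.24$.

\textbf{Example 2:} Take $\gamma_2=2$, so that $T_0=1$, and let $N=3$ with
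\[
g_i(x,t)=\frac{i-2}2+\tanh\Big(x+\frac{\sin(it)}{6i}\Big).
\]
The ranges differ, so \eqref{old} fails on every connected undirected graph. The drift level is $\theta=1/6$, half of the threshold. The common value $0$ gives $R\le\ln(1+\ln3)<0.742$. By Theorem \ref{thm.main}, protocol \eqref{new} settles within $2(19/6+0.742)<7.82$ on every switching strongly connected digraph.

\section{Conclusion}
\label{concl}
Fixed-time scaled consensus of integrators does not require cancellation of the scales. If the signs of the slopes are known, the ranges have a common point and the drift level is below $1/(2N-3)$, a relay attracting law achieves it on arbitrarily switching strongly connected digraphs, with a bound independent of the graphs. On every connected undirected graph this threshold is exact for the protocol, and the bound is sharp within a factor of three. On such graphs, known scales with time-independent ranges can also be handled by a continuous protocol, exactly when the ranges have a common point.

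\end{document}
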